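# A CHARACTERIZATION OF THE OPTIMAL VALUE FUNCTION IN QUASICONVEX PROGRAMMING WITH RIGHT-HAND-SIDE PARAMETERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the problem $\min f(x)$ s.t. $x\in M$, $g_i(x)\ge e_i$, $i=1,\dots,m$, where $M$ is convex and $f$ is quasiconvex. Its optimal value function $f^*$ is known to be quasiconvex when the $g_i$ are concave. We show that when the $g_i$ are only quasiconcave, monotonicity is the sole restriction on $f^*$, even in a fixed finite dimension. Every nondecreasing function on $[0,1]^m$ is the optimal value function of such a program with $4^m-1$ variables. The constraints and an optimal solution map can be fixed in advance, so that only the objective changes. Here $M$ is compact, the $g_i$ are upper semicontinuous, and $f$ is lower semicontinuous if the prescribed function is. With such data and a fixed solution map, at least $2^m-1$ variables are necessary. We also show that every continuous strictly increasing function on $[0,1]^m$ is obtained with continuous $f$ and $g_i$ and $64(m+1)^2$ variables. Strictness cannot be dropped from this last result.

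## Table of Contents

1. Introduction
2. Basic notions
3. Characterization of the optimal value function
4. The optimal value function of programs with continuous data
5. Lower bounds on the number of variables
6. Concluding remarks

References

## 1. Introduction

The subject of this paper is the right-hand-side (rhs) problem

$$\min f(x)\quad\text{s.t.}\quad x\in R(e)=\{x\in M\mid g_i(x)\ge e_i,\ i=1,\dots,m\},\qquad P(e)$$

where $M\subset E^n$ and the parameter $e$ ranges over $S=[0,1]^m$. Its optimal value function is

$$f^*(e)=\inf\{f(x)\mid x\in R(e)\},$$

with $\inf\emptyset=+\infty$. We call $P(e)$ a "quasiconvex program" if $M$ is convex, $f$ is quasiconvex and the $g_i$ are quasiconcave on $M$. Eppstein (2005) and Agrawal and Boyd (2020) describe methods and applications of quasiconvex programming. We ask which functions occur as $f^*$.

Luenberger (1968) proved that $f^*$ is quasiconvex if the $g_i$ are concave. Fiacco and Kyparisis (1983) developed this observation into a systematic theory of generalized convexity of $f^*$. They admit jointly quasiconcave constraints $g_i(x,e)$, but their result for rhs parameters (their Corollary 3.3) still requires concave $g_i$. This leaves open what survives for the rhs problem under the usual assumptions of quasiconvex programming. We prove the following.

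- **Only monotonicity survives.** Every nondecreasing function on $S$ is the optimal value function of a quasiconvex program with $4^m-1$ variables. One system of constraints and one optimal solution map serve all such functions (Proposition 3.3). For compact $M$, lower semicontinuous $f$ and upper semicontinuous $g_i$, the optimal value functions are exactly the lower semicontinuous nondecreasing functions (Corollary 3.4).
- **Continuous data suffice in the strict case.** Every continuous strictly increasing function on $S$ is obtained with compact $M$, continuous $f$ and $g_i$, and $64(m+1)^2$ variables (Proposition 4.4). Here the constraints depend on the function.
- **A fixed solution map has an exponential cost.** With compact $M$ and semicontinuous data as above, one system of constraints and one solution map can serve all continuous nondecreasing functions only if $n\ge2^m-1$ (Proposition 5.2).

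The closest earlier results known to us concern convexification by separate changes of scale in the coordinates. Li (1995) used powers to convexify perturbation functions locally. Sun, McKinnon and Li (2001) convexified twice continuously differentiable monotone functions whose partial derivatives are bounded away from zero, and Sun, Luo and Li (2007) treated certain nonsmooth functions. A monotone function convexified in this way is the optimal value function of a quasiconvex program with $m$ variables. Changes of scale cannot give the general result, however. For example, they leave the sublevel sets of $\min\{e_1,e_2\}$ L-shaped.

Two other lines of work are related. Billera and Bixby (1973) characterized the Pareto surfaces generated by concave utility functions, and Corollary 3.5 below answers a corresponding question for quasiconcave functions on a convex set. Wegner showed that every finite simplicial complex is the intersection pattern of a family of convex sets (see Tancer (2013)). Our problem prescribes the intersection pattern of $m+1$ nested families, each indexed by a continuum.

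The difficulty is to obtain exact equality on a continuum of parameters with finitely many variables. A finite grid of parameters needs only $m$ variables (Remark 5.3). In infinite dimensions one can use finitely supported probability measures on $S$ as the variables. Our results resemble the superposition theorem of Kolmogorov (1957), in that fixed irregular inner functions reduce an arbitrary function to a special form. Like that theorem, they assert existence and do not provide an algorithm for nonconvex programs.

## 2. Basic notions

For vectors, $a\ge b$ and $a>b$ mean that the inequality holds in every coordinate, and $|\cdot|$ is the maximum norm. A function $v$ is "nondecreasing" if $a\ge b$ implies $v(a)\ge v(b)$. It is "strictly increasing" if $a\ge b$ and $a\ne b$ imply $v(a)>v(b)$.

A function on a convex set is "quasiconvex" if its sublevel sets are convex, and "quasiconcave" if its negative is quasiconvex. The objective $f$ may take the value $+\infty$, while $g=(g_1,\dots,g_m)$ is real-valued. We call $P(e)$ "regular" if $M$ is compact, $f$ is lower semicontinuous (lsc) and the $g_i$ are upper semicontinuous (usc). A "solution map" is a map $x^*:S\to M$ with $x^*(e)\in R(e)$ and $f(x^*(e))=f^*(e)$ for all $e\in S$.

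The next two results are standard.

**Proposition 2.1.** Consider the problem $P(e)$. The function $f^*$ is nondecreasing. If $P(e)$ is regular, then the minimum is attained whenever $R(e)\ne\emptyset$, and $f^*$ is lsc.

*Proof.* The sets $R(e)$ shrink as $e$ increases, and they are compact in the regular case. Suppose that $e^k\to e$ and $f^*(e^k)\le\tau<\infty$. Any limit point $x$ of corresponding optimal solutions satisfies $g(x)\ge e$ and $f(x)\le\tau$. ∎

**Proposition 2.2.** Let $A$ be a compact metric space, let $\xi:A\to E^n$ be continuous, and let $h:A\to E^1\cup\{+\infty\}$ be bounded below. On the compact set $M=\operatorname{conv}\xi(A)$ define

$$\hat h(x)=\inf\Big\{\max_{s\in F}h(s)\ \Big|\ F\subset A\text{ finite},\ x\in\operatorname{conv}\xi(F)\Big\}.$$

Then $\hat h$ is quasiconvex and $\hat h(\xi(s))\le h(s)$. It is real-valued if $h$ is, and lsc if $h$ is.

*Proof.* If $F$ is admissible for $x$ and $F'$ for $x'$, then $F\cup F'$ is admissible for every point between them. This gives quasiconvexity.

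Let $h$ be lsc, $x^k\to x$ and $\hat h(x^k)\le\tau$. By Carathéodory's theorem, $x^k$ is a convex combination of $n+1$ points $\xi(s)$ with $h(s)\le\tau+1/k$. Passing to a subsequence along which the arguments $s$ and the weights converge gives $\hat h(x)\le\tau$. The other assertions are immediate. ∎

Section 5 uses two further facts (see Kechris (1995), Sections 8 and 12). A point-to-set map from a box into a compact metric space, with closed graph and nonempty values, has a Borel selection. Such a selection becomes continuous when restricted to a suitable dense $G_\delta$ subset of the box.

## 3. Characterization of the optimal value function

We first express the order of binary sequences, up to a small error, as a quotient of two simple functions. Order the sequences $s=(s_1,s_2,\dots)$ of zeros and ones lexicographically. For $0<\lambda<1/2$ put

$$y(s)=\sum_js_j\lambda^j,\qquad z(s)=\sum_js_j\lambda^{2j}.$$

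With $\varepsilon=1/(2m)$, define

$$w(s,t)=(y(s)-y(t))^2,\qquad k(s,t)=z(t)-z(s)+(1-\varepsilon)w(s,t).$$

**Proposition 3.1.** If $\lambda$ is small enough, then $w(s,t)>0$ for $s\ne t$, and

$$\frac{k(s,t)}{w(s,t)}\ge2-2\varepsilon\quad\text{if }s<t,\qquad\qquad -2\varepsilon\le\frac{k(s,t)}{w(s,t)}\le0\quad\text{if }s>t.$$

*Proof.* Let $\nu$ be the first index at which $s$ and $t$ differ. Then

$$|y(s)-y(t)|=\lambda^\nu(1+\theta),\qquad z(t)-z(s)=\pm\lambda^{2\nu}(1+\theta'),$$

where $|\theta|,|\theta'|\le\lambda/(1-\lambda)$ and the sign is positive exactly when $s<t$. For small $\lambda$, the number $(1+\theta')/(1+\theta)^2$ always lies in $[1-\varepsilon,1+\varepsilon]$. The assertions follow. ∎

Fix such a $\lambda$. Let $C$ be the compact set of sequences with $s_{2j-1}=s_{2j}$ for all $j$. The continuous map $\pi(s)=\sum_js_{2j}2^{-j}$ takes $C$ onto $[0,1]$.

Write a dyadic rational $\beta\in(0,1)$ in binary as $0.b_1\dots b_{r-1}1$, and associate with it the sequence

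$$t(\beta)=(b_1,b_1,\dots,b_{r-1},b_{r-1},0,1,0,0,\dots).$$

This sequence is not in $C$. For $s\in C$, comparison of digits shows that $s<t(\beta)$ implies $\pi(s)\le\beta$, and that $s>t(\beta)$ implies $\pi(s)\ge\beta$. Hence

$$\pi(s)<\beta\ \Rightarrow\ s<t(\beta),\qquad\qquad\pi(s)>\beta\ \Rightarrow\ s>t(\beta).\tag{3.1}$$

We now define the constraints. For $s=(s^1,\dots,s^m)\in C^m$, write $\pi(s)=(\pi(s^1),\dots,\pi(s^m))$. Let $\xi(s)$ be the vector of all products

$$u_1(s^1)\,u_2(s^2)\cdots u_m(s^m),\qquad u_i\in\{1,y,y^2,z\},$$

except the constant one. Thus $\xi$ is a continuous map into $E^n$ with $n=4^m-1$. Put

$$M=\operatorname{conv}\xi(C^m),\qquad g_i(x)=\sup\Big\{\min_{s\in F}\pi(s^i)\ \Big|\ F\subset C^m\text{ finite},\ x\in\operatorname{conv}\xi(F)\Big\}.\tag{3.2}$$

By Proposition 2.2, the functions $g_i:M\to[0,1]$ are quasiconcave and usc, and $g(\xi(s))\ge\pi(s)$.

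Each $g_i(x)$ is computed from its own most favorable representation of $x$. Nevertheless, every representation of $x$ contains a single point that reaches all $m$ values.

**Proposition 3.2.** If $F\subset C^m$ is finite and $x\in\operatorname{conv}\xi(F)$, then $\pi(s)\ge g(x)$ for some $s\in F$.

*Proof.* Suppose not, and let $I=\{i\mid g_i(x)>0\}$. Each $s\in F$ then has an index $i\in I$ with $\pi(s^i)<g_i(x)$. Since $F$ is finite, we can choose dyadic rationals $\beta_i\in(0,g_i(x))$, $i\in I$, such that each $s\in F$ has an index $i\in I$ with $\pi(s^i)<\beta_i$. Put $t^i=t(\beta_i)$.

For fixed $t$, both $w(\cdot,t)$ and $k(\cdot,t)$ are linear combinations of $1,y,y^2,z$. So there are affine functions $L_i$ on $E^n$, $i\in I$, with

$$L_i(\xi(s))=k(s^i,t^i)\prod_{l\in I,\ l\ne i}w(s^l,t^l)\qquad\text{for all }s\in C^m.$$

Every factor $w(s^l,t^l)$ is positive, because $t^l\notin C$.

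Since $g_i(x)>\beta_i$, the point $x$ is a convex combination of points $\xi(s)$ with $\pi(s^i)>\beta_i$. At these points $L_i\le0$, by (3.1) and Proposition 3.1. Therefore $L_i(x)\le0$ for every $i\in I$.

On the other hand, each $s\in F$ has $s^i<t^i$ for some $i\in I$. Hence

$$\frac{\sum_{i\in I}L_i(\xi(s))}{\prod_{l\in I}w(s^l,t^l)}=\sum_{i\in I}\frac{k(s^i,t^i)}{w(s^i,t^i)}\ge(2-2\varepsilon)-2\varepsilon(m-1)=1.$$

Thus $\sum_{i\in I}L_i$ is positive on $\xi(F)$, and so at $x$. This is a contradiction. ∎

**Proposition 3.3.** Consider the problem $P(e)$ with $n=4^m-1$ and the constraints (3.2). There is a map $x^*:S\to M$ with the following property. For every nondecreasing $v:S\to E^1\cup\{+\infty\}$ there is a quasiconvex $f$ on $M$ such that $f^*=v$ and $x^*$ is a solution map. The function $f$ is real-valued if $v$ is, and lsc if $v$ is.

*Proof.* For each $e\in S$ choose $s(e)\in C^m$ with $\pi(s(e))=e$, and put $x^*(e)=\xi(s(e))$. Given $v$, let $f=\hat h$ with $h=v\circ\pi$. By Proposition 2.2, $f$ is quasiconvex and is real-valued or lsc when $v$ is. Also $x^*(e)\in R(e)$ and $f(x^*(e))\le v(e)$.

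Let $x\in R(e)$, and let $F$ be any finite set with $x\in\operatorname{conv}\xi(F)$. Proposition 3.2 gives $s\in F$ with $\pi(s)\ge g(x)\ge e$. Thus $\max_{s\in F}v(\pi(s))\ge v(e)$. Taking the infimum over $F$ yields $f(x)\ge v(e)$. ∎

Propositions 2.1 and 3.3 together give the characterization.

**Corollary 3.4.** A function $v:S\to E^1\cup\{+\infty\}$ is the optimal value function of a regular quasiconvex program if and only if it is nondecreasing and lsc. In that case $4^m-1$ variables suffice.

In particular, every regular program with $m$ constraints, convex or not and in any number of variables, has the same optimal value function on $S$ as a regular quasiconvex program with the constraints (3.2).

The next result interprets the $g_i$ as criteria to be maximized. It shows that quasiconcavity places no restriction on the shape of a Pareto frontier.

**Corollary 3.5.** Let $D\subset S$ be nonempty and closed, and suppose that $0\le e'\le e$ and $e\in D$ imply $e'\in D$. Then there is a compact convex set $M_D\subset M$ such that

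$$D=\{e\in S\mid g(x)\ge e\text{ for some }x\in M_D\}.$$

*Proof.* Take $M_D=\operatorname{conv}\xi(\pi^{-1}(D))$. One inclusion follows from $g(\xi(s))\ge\pi(s)$, and the other from Proposition 3.2. ∎

## 4. The optimal value function of programs with continuous data

For continuous data we use a different construction. We separate points at one scale at a time, and we reuse the same variables at all scales.

Let $\Sigma\subset[-1,1]^{m+1}$ be a nonempty compact set, with coordinates indexed by $0,\dots,m$. Assume that no two distinct points $a,b\in\Sigma$ satisfy $a\ge b$. We say that functions $K_0,\dots,K_m$ on $\Sigma\times\Sigma$ have "margin $c$" at $(a,b)$ if

$$\sum_{i=0}^mK_i(a,b)\ge c,\qquad\text{and}\qquad K_i(a,b)\le-c\ \text{ for every }i\text{ with }a_i\ge b_i.$$

Margins add when two such systems are added.

A "grid" is a partition of the square $[-2,2)^2$, by finitely many horizontal and vertical lines, into cells $[p,p')\times[q,q')$. A "step map" is a map on the square that is constant on the cells of some grid. For $a\in\Sigma$ we write $a^{il}=(a_i,a_l)$, which is a point of the square.

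The first result treats a single scale.

**Proposition 4.1.** For every $\delta>0$ there are step maps $p,q$ into $E^6$ such that the functions

$$T_i(a,b)=\sum_{l=0}^mq(b^{il})^Tp(a^{il})$$

have margin $0$ at every pair, and margin $1$ when $|a-b|\ge\delta$.

*Proof.* Choose an integer $N\ge2/\delta$, and put

$$W(s,t)=d(d-1),\qquad\text{where }d=\lfloor Ns\rfloor-\lfloor Nt-\tfrac12\rfloor.$$

Since $d$ is an integer, $W\ge0$. Moreover, $W=0$ if $|s-t|<1/(2N)$, and $W\ge2$ if $|s-t|\ge2/N$.

The function $\max_i(b_i-a_i)$ is continuous, and it is positive for distinct $a,b\in\Sigma$. By compactness there is an integer $N'\ge1$ such that it is at least $1/N'$ whenever $|a-b|\ge1/(2N)$. For points $\alpha,\beta$ of the square consider

$$W(\alpha_2,\beta_2)\Big((2m+3)^{\lfloor N'\beta_1\rfloor-\lfloor N'\alpha_1\rfloor}-2\Big).$$

The first factor is a sum of three products of a step function of $\alpha$ and a step function of $\beta$. The second factor is a sum of two such products. So the expression equals $q(\beta)^Tp(\alpha)$ for step maps $p,q$ into $E^6$. With $\Omega=\sum_lW(a_l,b_l)$ we obtain

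$$T_i(a,b)=\Omega\,\Big((2m+3)^{\lfloor N'b_i\rfloor-\lfloor N'a_i\rfloor}-2\Big).$$

If $a_i\ge b_i$, the bracket is at most $-1$. If $\Omega>0$, then $|a-b|\ge1/(2N)$, so some exponent is at least $1$. The brackets then sum to at least $(2m+3)-2(m+1)=1$. Thus the system has margin $\Omega$ at $(a,b)$, and $\Omega\ge2$ when $|a-b|\ge\delta$. ∎

The next result allows a new scale to be inserted without adding variables.

**Proposition 4.2.** Let $P,\Lambda$ be step maps into $E^{32}$. There are $\delta>0$ and step maps $U,V$ into the $32\times6$ matrices such that

$$\Lambda(\beta)^TU(\alpha)=0,\qquad V(\beta)^TP(\alpha)=0,\qquad V(\beta)^TU(\alpha)=I_6\qquad\text{whenever }|\alpha-\beta|<\delta.$$

*Proof.* Every grid has a refinement such that, for some $\delta>0$, the $\delta$-neighborhood of each new cell meets at most four old cells. Start with a grid $\mathcal G_0$ on whose cells $P$ and $\Lambda$ are constant. Apply this observation twice, obtaining grids $\mathcal G_1,\mathcal G_2$ and a common $\delta$.

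For a cell $c$ of $\mathcal G_1$, let $N_c$ be the orthogonal complement of the values of $\Lambda$ on the $\delta$-neighborhood of $c$. Then $\dim N_c\ge28$. We choose the six columns of $U$ on $c$ in $N_c$, which gives the first identity.

Make these choices one column at a time, running through all cells. Choose each column outside every subspace spanned by at most 27 vectors from among the values of $P$ and the columns already chosen. This is possible because finitely many subspaces of dimension at most 27 cannot cover $N_c$.

Take any set of at most four cells of $\mathcal G_1$. Their columns are linearly independent modulo the span of the values of $P$ on these cells. Otherwise the last column chosen in a dependence would lie in the span of at most $23+4=27$ of the excluded vectors.

Apply this to the cells of $\mathcal G_1$ that meet the $\delta$-neighborhood of a given cell of $\mathcal G_2$. We get a linear map $E^{32}\to E^6$ that annihilates their values of $P$ and sends the $j$-th column of each of their matrices to the $j$-th unit vector. Take this map as $V^T$ on the given cell. ∎

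We call such a $\delta$, or any smaller positive number, a "radius" of the pair $(P,\Lambda)$. For step maps $p,q$ into $E^6$ and $\eta>0$, the step maps

$$P'=P+\eta Up,\qquad\Lambda'=\Lambda+\eta Vq\tag{4.1}$$

then satisfy

$$\Lambda'(\beta)^TP'(\alpha)=\Lambda(\beta)^TP(\alpha)+\eta^2q(\beta)^Tp(\alpha)\qquad\text{whenever }|\alpha-\beta|<\delta.\tag{4.2}$$

At larger distances there is an error of order $\eta$. To absorb it we use two groups of variables and modify them alternately.

**Proposition 4.3.** Let $n=64(m+1)^2$. There are bounded maps $P,\Lambda_0,\dots,\Lambda_m:\Sigma\to E^n$ and a uniformly continuous nondecreasing function $\psi:E^1\to[0,\infty)$, vanishing on $(-\infty,0]$, such that for all $a,b\in\Sigma$

$$\sum_{i=0}^m\Lambda_i(b)^TP(a)\ge0,\tag{4.3}$$

$$a_i-b_i\le\psi\big(-\Lambda_i(b)^TP(a)\big),\qquad i=0,\dots,m.\tag{4.4}$$

*Proof.* Group $r\in\{0,1\}$ consists of pairs $(P^r_{il},\Lambda^r_{il})$ of step maps into $E^{32}$, for $0\le i,l\le m$. The two groups define

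$$K_i(a,b)=\sum_{r=0}^1\sum_{l=0}^m\Lambda^r_{il}(b^{il})^TP^r_{il}(a^{il}).$$

We arrange that at stage $j=0,1,\dots$ there are numbers $c_j>0$ and $0<\delta_j\le2^{-j}$ such that:

(a) the system $K$ has margin $0$ at every pair, and margin $c_j$ when $|a-b|\ge\delta_j$;

(b) $\delta_j$ is a radius of every pair in group $j\bmod2$.

To start, let all maps in group 0 be zero, and let $\delta_0\le1$ be a radius for them. Let every pair in group 1 be the pair $(p,q)$ given by Proposition 4.1 for $\delta_0$, padded with zeros. Then (a) and (b) hold with $c_0=1$.

Suppose that stage $j$ has been reached. Choose $\delta_{j+1}\le\delta_j/2$ to be a radius of every pair in group $(j+1)\bmod2$, and leave that group unchanged. This secures (b) at the next stage. Take $p,q$ from Proposition 4.1 for $\delta_{j+1}$, and apply (4.1), with a common $\eta$, to every pair in group $j\bmod2$.

Choose $\eta>0$ so small that each map changes uniformly by at most $2^{-j}$, and that the changes $\Delta K_i$ satisfy

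$$\sum_i|\Delta K_i(a,b)|\le2^{-j-2}\min\{c_0,\dots,c_j\}\qquad\text{for all }a,b\in\Sigma.\tag{4.5}$$

If $|a-b|\ge\delta_j$, the new system has margin $c_j/2$, by (4.5). If $|a-b|<\delta_j$, the new system equals $K+\eta^2T$, by (4.2). It therefore has margin $0$, and it has margin $\eta^2$ if also $|a-b|\ge\delta_{j+1}$. So (a) holds with $c_{j+1}=\min\{c_j/2,\eta^2\}$.

All the maps converge uniformly to bounded limits. Let $P(a)\in E^n$ list the limiting vectors $P^r_{il}(a^{il})$ for all $r,i,l$. Let $\Lambda_i(b)$ contain the limiting vectors $\Lambda^r_{il}(b^{il})$ in the corresponding positions with this index $i$, and zeros elsewhere. The limiting system is $K_i(a,b)=\Lambda_i(b)^TP(a)$. It has margin $0$ everywhere, which gives (4.3). By (4.5), it has margin $c_j/2$ when $|a-b|\ge\delta_j$, for every $j$.

Put $\delta_{-1}=2$ and

$$\psi(t)=\sum_{j\ge0}\delta_{j-1}\min\{1,\ 2\max\{t,0\}/c_j\}.$$

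The series converges uniformly, so $\psi$ has the stated properties. Inequality (4.4) is trivial if $a_i\le b_i$. Otherwise let $j\ge0$ be the least index with $|a-b|\ge\delta_j$. Then

$$a_i-b_i\le\delta_{j-1}\le\psi(c_j/2)\le\psi(-K_i(a,b)).\qquad∎$$

**Proposition 4.4.** Let $v:S\to E^1$ be continuous and strictly increasing, and let $n=64(m+1)^2$. There are a compact convex set $M\subset E^n$, a continuous quasiconvex function $f$ on $E^n$ and continuous quasiconcave functions $g_1,\dots,g_m$ on $E^n$ such that the problem $P(e)$ has $f^*=v$ on $S$.

*Proof.* Extend $v$ to $[-1,1]^m$ by the formula $v(e^+)+\sum_i\min\{e_i,0\}$, where $e^+$ is the positive part of $e$. The extension is continuous and strictly increasing. After multiplication by a positive constant we may assume that $|v|\le1$. Put

$$\gamma(e)=(-v(e),e_1,\dots,e_m),\qquad\Sigma=\gamma([-1,1]^m).$$

The set $\Sigma$ is compact. No two of its points are comparable, since $v$ is strictly increasing. Apply Proposition 4.3, let $M$ be the closed convex hull of $P(\Sigma)$, and define

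$$\phi_i(x)=\inf_{b\in\Sigma}\big[\,b_i+\psi(-\Lambda_i(b)^Tx)\,\big],\qquad i=0,\dots,m.$$

Each function under the infimum is a monotone function of a linear form, hence quasiconcave. These functions are bounded below by $-1$, and they are equicontinuous because $\Lambda_i$ is bounded. So $\phi_i$ is finite, continuous and quasiconcave. Put $f=-\phi_0$ and $g_i=\phi_i$ for $i\ge1$.

By (4.4), $\phi_i(P(a))\ge a_i$ for all $a\in\Sigma$ and all $i$. For $e\in S$, the point $P(\gamma(e))$ therefore lies in $R(e)$ and has objective value at most $v(e)$.

Conversely, let $x\in R(e)$. For $0<\theta<1$ put $b=\gamma(e-\theta\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. By (4.3), $\sum_i\Lambda_i(b)^Tx\ge0$. Hence $\Lambda_i(b)^Tx\ge0$ for some $i$, and then $\phi_i(x)\le b_i$. For $i\ge1$ this is impossible, since $g_i(x)\ge e_i>b_i$. So $i=0$, which means that $f(x)\ge v(e-\theta\mathbf 1)$. Letting $\theta\to0$ gives $f(x)\ge v(e)$. ∎

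The following example shows that strictness cannot be dropped from Proposition 4.4. It also shows that, for $m=2$, no choice of continuous constraints gives Corollary 3.4, whatever the number of variables.

**Example 4.5.** No regular quasiconvex program with $g_1,g_2$ continuous on $M$ has $f^*(e)=\min\{e_1,e_2\}$ on $[0,1]^2$.

Suppose that one does. The compact convex sets $C_t=\{x\in M\mid f(x)\le t\}$, $0<t<1$, are nested, so they have only finitely many different affine hulls. For each of these hulls, only countably many level sets $\{g_i=t\}$ contain a nonempty relatively open subset of it. We can therefore fix $t$ so that neither $\{g_1=t\}$ nor $\{g_2=t\}$ contains a nonempty relatively open subset of $\operatorname{aff}C_t$.

Let $x$ and $x'$ be optimal for the parameters $(t,1)$ and $(1,t)$, respectively. Both lie in $C_t$. For small $\kappa>0$ consider

$$C'=\tfrac12(1-\kappa)(x+x')+\kappa C_t\subset C_t.$$

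Each point of $C'$ lies between $x$ and a point of $M$ close to $x'$, where $g_1>t$ by continuity. Hence $g_1\ge t$ on $C'$, and likewise $g_2\ge t$. The two inequalities cannot both be strict at a point of $C'$, since $f^*(e)>t$ for $e>(t,t)$. So the closed sets $\{g_1=t\}$ and $\{g_2=t\}$ cover $C'$. One of them then contains a nonempty relatively open subset of $\operatorname{aff}C_t$, a contradiction.

## 5. Lower bounds on the number of variables

A linear bound follows from Helly's theorem.

**Proposition 5.1.** Consider a quasiconvex program $P(e)$ in $E^n$. If $f^*$ is real-valued and strictly increasing on $S$, then $n\ge m$.

*Proof.* Choose $\tau<f^*(\mathbf 1)$ larger than the values of $f^*$ at all other vertices of $S$. The $m+1$ convex sets $\{x\in M\mid f(x)<\tau\}$ and $\{x\in M\mid g_i(x)\ge1\}$ have no common point, but any $m$ of them do. By Helly's theorem, this is impossible if $n+1\le m$. ∎

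The next result shows that the exponential growth in Proposition 3.3 is unavoidable for regular programs when the solution map is fixed. No regularity is assumed of the solution map itself.

**Proposition 5.2.** Let $M\subset E^n$ be compact and convex, let $g_1,\dots,g_m$ be usc and quasiconcave on $M$, and let $x^*:S\to M$. Suppose that for every continuous nondecreasing $v:S\to E^1$ there is an lsc quasiconvex $f$ for which $f^*=v$ and $x^*$ is a solution map. Then $n\ge2^m-1$.

*Proof.* For $b\in(0,1)^m$, let $f_b$ be an objective corresponding to

$$v_b(e)=\prod_i\max\{e_i-b_i,0\}.$$

The convex sets

$$A_b=\{x\in M\mid g(x)>b\},\qquad B_b=\{x\in M\mid f_b(x)\le0\}$$

are disjoint. Indeed, a point of $A_b$ is feasible for some $e>b$, and $v_b(e)>0$.

Let $\zeta$ be a Borel selection of the map whose graph is the closure of the graph of $x^*$. Upper semicontinuity gives $g(\zeta(e))\ge e$, so $\zeta(e)\in A_b$ if $e>b$. If $e\not\ge b$, then $v_b$ vanishes near $e$, and lower semicontinuity gives $\zeta(e)\in B_b$.

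Let $G\subset(0,1)^m$ be a dense $G_\delta$ set such that $\zeta|_G$ is continuous. Choose an open box $Q\subset(0,1)^m$ for which $H=\operatorname{aff}\zeta(Q\cap G)$ has the least possible dimension. Every open box in $Q$ then gives the same affine hull.

For $b\in Q$, separate the nonempty disjoint convex sets $A_b\cap H$ and $B_b\cap H$. We obtain an affine function $L$ on $H$, of norm one in a fixed norm, such that for $e\in Q\cap G$

$$L(\zeta(e))\ge0\ \text{ if }e>b,\qquad\qquad L(\zeta(e))\le0\ \text{ if }e\not\ge b.\tag{5.1}$$

The conditions $e>b$ and $e\not\ge b$ are open in $b$. Hence the map that assigns to $b\in Q$ all such $L$ has closed graph. Choose a selection $b\mapsto L_b$ whose restriction to a dense $G_\delta$ set $G'\subset Q$ is continuous. We need two properties of it.

(i) *If $a\in Q\cap G$, $a\ge b$ and $a_j=b_j$ for some $j$, then $L_b(\zeta(a))=0$.* Indeed, $a$ is a limit of points of $Q\cap G$ of each of the two kinds in (5.1).

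(ii) *The set $Z=\{(a,b)\in(Q\cap G)\times G'\mid L_b(\zeta(a))\ne0\}$ is residual in $Q\times Q$.* By continuity, it is relatively open in the dense $G_\delta$ set $(Q\cap G)\times G'$. It is dense because, by the choice of $Q$, no $L_b\circ\zeta$ vanishes at all points of $G$ in an open subbox.

We now construct $2^m$ pairs $(a^\sigma,b^\sigma)$, indexed by $\sigma\in\{0,1\}^m$ in lexicographic order. For each $j=1,\dots,m$ and each binary word $\omega$ of length $j-1$, take numbers

$$p_\omega<q_\omega<r_\omega$$

in the $j$-th side of $Q$. Require that $r_{\omega'}<p_\omega$ whenever $\omega<\omega'$ are words of equal length. If $\omega$ consists of the first $j-1$ digits of $\sigma$, put

$$(b^\sigma_j,a^\sigma_j)=\begin{cases}(p_\omega,q_\omega),&\text{if }\sigma_j=0,\\(q_\omega,r_\omega),&\text{if }\sigma_j=1.\end{cases}$$

The admissible choices of all these numbers form a nonempty open subset of a Euclidean space. Each pair $(a^\sigma,b^\sigma)$ is a projection onto $2m$ distinct coordinates of that space. Inverse images of residual sets under such projections are residual. By (ii) and Baire's theorem, we can choose the numbers so that all $2^m$ pairs lie in $Z$.

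Let $\sigma<\sigma'$, and let $j$ be the first position at which they differ. Then $a^\sigma_j=q_\omega=b^{\sigma'}_j$. For $l<j$ we have $a^\sigma_l=a^{\sigma'}_l>b^{\sigma'}_l$. For $l>j$ the ordering of the triples gives $a^\sigma_l>b^{\sigma'}_l$. So $L_{b^{\sigma'}}(\zeta(a^\sigma))=0$, by (i).

The matrix with entries $L_{b^{\sigma'}}(\zeta(a^\sigma))$ is thus triangular with nonzero diagonal. Hence there are $2^m$ linearly independent affine functions on $H$, and $n+1\ge\dim H+1\ge2^m$. ∎

**Remark 5.3.** This bound cannot be detected on a finite grid of parameters. On $S_N=\{0,1/N,\dots,1\}^m$ use the familiar exponential change of scale

$$x^*_i(e)=(m+1)^{-Ne_i},\qquad g_i(x)=-\frac{\log x_i}{N\log(m+1)}.$$

Let $F\subset S_N$, $x\in\operatorname{conv}x^*(F)$ and $g(x)\ge e$, where $e\in S_N$. The linear function $\sum_i(m+1)^{Ne_i}x_i$ is at most $m$ at $x$. It is at least $m+1$ at $x^*(a)$ whenever $a\in S_N$ and $a\not\ge e$. So some $a\in F$ satisfies $a\ge e$. The proof of Proposition 3.3 now realizes every nondecreasing function on $S_N$ with $m$ variables and a fixed solution map.

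## 6. Concluding remarks

Section 2 collects standard material. Section 3 determines the optimal value functions of quasiconvex programs with rhs parameters in a cube (Proposition 3.3 and Corollary 3.4). It follows that any property of $f^*$ beyond monotonicity and lower semicontinuity requires assumptions stronger than quasiconvexity and regularity, such as the concavity of the constraints used by Luenberger and by Fiacco and Kyparisis. Two devices in the proof come from elsewhere. Adding quotients that approximate signs and then clearing denominators is the method of Beigel, Reingold and Spielman (1995). The relation between $y$ and $z$ is a simple instance of the snowflake embeddings of Assouad (1983).

Section 4 obtains continuous data and a quadratic number of variables for continuous strictly increasing functions (Proposition 4.4). Reusing coordinates at widely separated scales is also an idea of Kolmogorov and of Assouad. The additional step here is the exact cancellation in Proposition 4.2, which lets the scales depend arbitrarily on the given function. Section 5 gives the lower bounds. Propositions 3.3, 4.4 and 5.2 are, to our knowledge, new.

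Three questions are left open.

1. If the solution map may depend on the function, do polynomially many variables suffice in Corollary 3.4? Proposition 5.2 does not exclude this.
2. Where between $m$ and $64(m+1)^2$ is the least dimension for Proposition 4.4?
3. Which nondecreasing functions that are not strictly increasing arise from continuous data? Example 4.5 shows that some continuous ones do not.
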